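# A Unified Bias-Variance Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos (2000) defined bias and variance for an arbitrary loss function, and appealed to the intuition that every generalization problem involves a trade-off between them. We make this intuition precise for the problem of learning a smooth function from noisy examples. For every loss with power-like growth, convex or not and symmetric or not, we prove that no learner escapes the trade-off. Its severity, however, depends on the loss. For concave losses, including absolute loss, we determine the least variance at each level of bias, up to constant factors. Bias can then be made polynomially small, with any exponent, at a logarithmic cost in variance, and this cost is necessary. For the loss $|t-y|^p$ with any $p>1$ the cost is polynomial, and we find its exact order for $p\le2$. The lower bound for general losses extrapolates the distribution of the training set through a sequence of scales. The optimal learners draw their predictions from equilibrium measures of the loss.

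**Keywords:** Loss functions, bias, variance, lower bounds, median bias, nonparametric regression

## 1 Introduction

Bias and variance are used in two ways in machine learning. The *decomposition* expresses a learner's loss in terms of them. The *trade-off* says that lowering one raises the other (Geman et al., 1992). It is the second statement that guides the design of learners, but it does not follow from the first. It is usually illustrated by varying one parameter of one algorithm, which leaves open whether another algorithm could do better on both counts. Experience with very large models has made this a practical question (Belkin et al., 2019).

For squared loss, the trade-off is known to bind all learners in standard nonparametric problems (Low, 1995; Derumigny & Schmidt-Hieber, 2023a). The definitions of Domingos (2000) allow the same question to be asked for any loss, including losses with no exact decomposition. The difficulty is that the center of a learner's predictions is then no longer their mean. It depends nonlinearly on the distribution of the data, and can even jump, so arguments of the Cramér-Rao type may fail.

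We show that the trade-off survives, but that its familiar form does not. Suppose the target function has smoothness $\beta$ in $d$ dimensions, and let $\varepsilon=n^{-\beta/(2\beta+d)}$ be the optimal error from $n$ examples (Stone, 1982). Under the loss $|t-y|^p$, the least variance compatible with a bias of $\delta^p$, for $\delta\le\varepsilon$, is as follows. (The last two rows assume $\delta\ge(\log^2n/n)^{\beta/d}$.)

| Loss | Least variance, up to constants |
|---|---|
| $0<p\le1$ | $\min\{1,\ \varepsilon^p(\log(e\varepsilon/\delta))^{p\beta/(2\beta+d)}\}$ |
| $1<p\le2$ | $\varepsilon^p(\varepsilon/\delta)^{pd/(2\beta)}$ |
| $p>2$ | at least $\varepsilon^p(\varepsilon/\delta)^{pd/(2\beta(p-1))}$ |

We first prove a lower bound common to a large class of losses. We then show that concave losses attain it and that strictly convex powers do not. Earlier work and open questions are discussed at the end.

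## 2 A Unified Trade-off

Fix $d\ge1$ and $\beta,R>0$. A *problem* is a distribution of $(x,t)$ on $[0,1]^d\times[-1,1]$ with two properties. First, $x$ has a density between $1/2$ and $2$. Second, $\eta(x)=E[t\mid x]$ lies in the Hölder ball of radius $R$: its derivatives of order less than $\beta$ are bounded by $R$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

A learner receives $n$ independent examples and a test point $x$, and returns a real prediction $y$. It may be randomized. We write $P_D$ and $E_D$ for probability and expectation over the training set and this randomization. The value to be predicted is $\eta(x)$, so noise enters only through the training labels.

**Definition 1** (Domingos, 2000) *The* main prediction *$y_m$ minimizes $E_D[L(y,y')]$ over $y'$. The* bias *at $x$ is $B(x)=L(\eta(x),y_m)$, and the* variance *is $V(x)=E_D[L(y_m,y)]$. Their averages over $x$ are $\bar B$ and $\bar V$.*

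Ties may be broken by any measurable rule. If the expectation being minimized is infinite, so is the variance.

**Definition 2** *A* scale function *is a function $\lambda$ on $[0,\infty)$, positive except that $\lambda(0)=0$, such that for some $\alpha\in(0,1]$ and some even integer $r\ge2$,*

$$s^\alpha\lambda(u)\le\lambda(su)\le s^r\lambda(u)\qquad(s\ge1,\ u>0).$$

*A loss is* regular *with scale $\lambda$ if it is locally absolutely continuous in its second argument and, for some constants $c,C>0$,*

$$c\lambda(|y-y'|)\le L(y,y')\le C\lambda(|y-y'|),\qquad |\partial_{y'}L(y,y')|\le C\frac{\lambda(|y-y'|)}{|y-y'|}.$$

All powers $|y-y'|^p$ with $p>0$ are regular. So are Huber's loss, the asymmetric losses of quantile regression, and Bregman divergences whose generators have curvature bounded above and away from zero. Since $\lambda(u+v)\le2^r(\lambda(u)+\lambda(v))$, a regular loss satisfies

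$$E_D\lambda(|y-\eta(x)|)\le C\,(B(x)+V(x)).\tag{1}$$

**Definition 3** *The* frontier *$V^*(\delta)$ is the infimum of $\sup\bar V$ over all learners with $\sup\bar B\le\lambda(\delta)$. Both suprema are over problems.*

Thus $V^*(\delta)$ is the variance that must be accepted to keep systematic errors of size $\delta$. It is nonincreasing in $\delta$. Put

$$\gamma=2+d/\beta,\qquad \varepsilon=n^{-1/\gamma},\qquad \sigma=\sigma(\delta)=(n\delta^{d/\beta})^{-1/2}=\delta(\varepsilon/\delta)^{\gamma/2},$$

$$\Phi(\delta)=\min\{1,\ \varepsilon(\log(e\varepsilon/\delta))^{1/\gamma}\}\qquad(\delta\le\varepsilon).$$

Here $\sigma$ is the standard deviation of an ordinary smoother tuned to have systematic error $\delta$. Throughout, $c$ and $C$ are positive constants that may change between uses, and $\asymp$ denotes equality up to such constants. They depend only on $d,\beta,R$ and the constants of the loss. We assume that $n$ exceeds a sufficiently large constant and that $\delta$ is below a sufficiently small constant $\delta_0$.

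All our lower bounds use problems with $x$ uniform and $t=\pm1$. Let $P_f$ be the law of the training set when $\eta=f$, where $|f|\le1/2$. For a complex function $g$ with $|g|\le1$, define

$$\ell_g=\prod_{i=1}^n\Big(1+\frac{t_ig(x_i)}{1+t_if(x_i)}\Big).$$

When $f+g$ is a regression function, this is $dP_{f+g}/dP_f$. Let $\|\cdot\|$ be the norm of $L^r(P_f)$. Each factor has the form $1+\xi$, with $E\xi=0$ and $|\xi|\le2|g(x_i)|$. Expanding the even power gives $E|1+\xi|^r\le1+CE|\xi|^2$, so

$$\|\ell_g\|\le\exp\Big(C_0\,n\int|g|^2\Big).\tag{2}$$

If $g$ is supported on a set of volume $v$, the Schwarz lemma applied to $a\mapsto\ell_{ag}-1$ then gives

$$\|\ell_{ag}-1\|\le C|a|\sqrt{1+nv}\qquad\text{whenever }|a|\sqrt{1+nv}\le1.\tag{3}$$

For $H$ the reciprocal of an integer, divide $[0,1]^d$ into cubes $Q$ of side $H$. Let $Q^\circ$ be the concentric cube of side $H/2$. The union $T$ of these middle cubes has volume $2^{-d}$. Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. Let $\varphi_Q$ be its copy rescaled to $Q$.

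A *shape* on $Q$ is a smooth real function supported inside $Q$ whose derivatives of each order $j\le\lceil\beta\rceil$ are bounded by $C_*H^{-j}$. The constant $C_*=C_*(d,\beta)$ is fixed in the proof of Lemma 2, and is large enough that $\varphi_Q$ is a shape. Set

$$\Delta=c_1H^\beta,\qquad K=n\Delta^2H^d,\qquad\text{so that}\quad\Delta\asymp\varepsilon K^{1/\gamma}.\tag{4}$$

For small enough $c_1$, every sum $\sum_Qa_Qg_Q$ of shapes with $|a_Q|\le3\Delta$ is bounded by $1/4$ and lies in the Hölder ball of radius $R/2$. To check the Hölder condition, use the bound of order $\lceil\beta\rceil$ for points closer than $H$, and the bound of order $\lceil\beta\rceil-1$ for other points.

Our first lemma deals with large biases.

**Lemma 1** *Let $L$ be regular and $\varepsilon\le\delta\le\delta_0$. If $\bar B$ and $\bar V$ are at most $\lambda(\delta)$ on every problem, then on some problem $E_xE_D\min\{|y-y_m|,\delta\}\ge c\sigma$.*

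*Proof.* Take $\eta=\sum_Qa_Q\varphi_Q$, with independent amplitudes uniform on $[-3\Delta,3\Delta]$, and take $x$ uniform on $T$. Then $\eta(x)$ is the amplitude $a$ of the cube containing $x$. Call $a$ bad if $P_D(|y-a|\ge\Delta)\ge1/2$.

Choose $\Delta\asymp\delta$ to be a large enough multiple of $\delta$. By Equation 1 and Markov's inequality, $a$ is bad with probability at most $1/12$. So, with probability at least $1/2$ over $x$ and the other amplitudes, less than one sixth of the values of $a$ are bad. In that case both $[-3\Delta,-2\Delta]$ and $[2\Delta,3\Delta]$ contain a value that is not bad.

For each $u\in[-\Delta,\Delta]$, the continuous function $a\mapsto P_D(y>u)$ must then take the value $1/2$. By Equation 3, it stays in $[1/4,3/4]$ on an interval of amplitudes of length at least $c\sigma$. For those amplitudes, $u$ separates $y$ from $y_m$ with probability at least $1/4$. Integrating over $u$ and averaging over $a$ gives $E\min\{|y-y_m|,2\Delta\}\ge c\sigma$. Since $\Delta\asymp\delta$, the lemma follows. □

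Small biases need a different idea. A change of size $\Delta$ in $\eta(z)$ is easy to detect when $K$ is large. We show that a *signed* combination of such changes can nevertheless be almost invisible.

**Lemma 2** *Fix $\omega\in(0,1)$, and let $c_1$ be small enough in terms of $\omega$. Let $K\ge1$ and $z\in Q^\circ$. There is a family of at most $e^{CK}$ shapes $g$ on $Q$, all with $g(z)=1$, and real weights with $\sum_g|w_g|\le e^{CK}$, such that for every $f$ with $|f|\le1/2$,*

$$\Big\|\sup_{0\le a\le\Delta}\Big|1-\sum_gw_g\ell_{ag}\Big|\ \Big\|\le\omega.$$

*Here $C$ may depend on $\omega$.*

*Proof.* Let $b=\lceil\beta\rceil+1$. Choose $\theta_1\le1/2$ so that $8\sqrt\theta\log(2e\theta^{-2b})\le1$ for all $\theta\le\theta_1$. Put $\theta_0=1$, and $\theta_{i+1}=\theta_i^2$ for $i\ge1$. Let $\varphi_0=\varphi_Q$, and $\varphi_i(x)=\varphi((x-z)/(\theta_iH))$ for $i\ge1$. Let $J$ be the first index with $K\theta_J\le\omega'$, where $\omega'<1$ is a small constant. Define

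$$g_s=\varphi_0+\sum_{i=0}^{J-1}s_i(\varphi_{i+1}-\varphi_i).$$

Always $g_s(z)=1$. If $0\le s_i\le\theta_{i+1}^b$ for all $i$, the derivatives of $g_s$ of order $j\le\lceil\beta\rceil$ are at most $CH^{-j}(1+\sum_i\theta_{i+1})$. We fix $C_*$ so that these $g_s$ are shapes.

At $s=(1,\dots,1)$ we have $g_s=\varphi_J$, which is narrow enough to be nearly invisible. Indeed, fix a complex $a$ with $|a|=2\Delta$. For small $c_1$ and $\omega'$, Equation 3 gives

$$\|\ell_{a\varphi_J}-1\|\le C\sqrt{\Delta^2+K\theta_J}\le\omega/4.\tag{5}$$

We now express $\ell_{a\varphi_J}$ through shapes by extrapolation, treating the variables in the order $s_{J-1},\dots,s_0$. Let $q_i=\lceil AK\theta_i\rceil$, where $A\ge1/\omega'$ is a large constant. Then $q_i\le2AK\theta_i$ for $i<J$.

At step $i$ we have $s_j=1$ for $j<i$, and $0\le s_j\le\theta_{j+1}^b$ for $j>i$. For complex $s_i$ with $|s_i|\le9$, the function $g_s$ is bounded by 11 and supported in a cube of side $\theta_iH$. By Equation 2, the polynomial $F(s_i)=\ell_{ag_s}$ therefore has norm at most $e^{q_i}$ on this disc, provided $A$ is large.

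Interpolate $F$ at the nodes $u_k=k\theta_{i+1}^b/q_i$, $0\le k\le q_i$, and evaluate the interpolant at 1. The absolute values of the Lagrange weights sum to at most

$$\sum_{k=0}^{q_i}\frac{(q_i\theta_{i+1}^{-b})^{q_i}}{k!\,(q_i-k)!}\le(2e\theta_{i+1}^{-b})^{q_i}=:N_i.$$

With $\Pi(u)=\prod_k(u-u_k)$, Hermite's formula gives the error as

$$\frac1{2\pi\mathrm i}\oint_{|u|=9}\frac{\Pi(1)F(u)}{\Pi(u)(u-1)}\,du.$$

Its norm is at most $9e^{q_i}/8^{q_i+2}\le e^{-q_i}$. The weights do not depend on $a$, $f$ or the other variables.

The choice of $\theta_1$ gives $\log N_j\le AK\sqrt{\theta_j}/4\le AK\theta_{j-1}/4$ for $j\ge1$. Hence $\prod_{j>i}N_j\le e^{q_i/2}$, and the total error of all the steps is at most

$$\sum_{i<J}e^{-q_i}\prod_{j>i}N_j\le\sum_{i<J}e^{-q_i/2}\le\sum_{k\ge0}e^{-A\omega'2^{k-1}}\le\omega/4$$

for large $A$. The number of final terms and their total absolute weight are both at most $N_0e^{q_0/2}\le e^{CK}$.

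Together with Equation 5, this shows that $1-\sum_gw_g\ell_{ag}$ has norm at most $\omega/2$ for every $a$ on the circle $|a|=2\Delta$. By Cauchy's formula, its largest modulus on $|a|\le\Delta$ is at most twice its mean modulus on that circle. Taking norms completes the proof. □

**Theorem 1** *For every regular loss and every $0<\delta\le\varepsilon$,*

$$V^*(\delta)\ge c\,\lambda(\Phi(\delta)).$$

*Proof.* Fix $H$ with $K\ge1$. We first argue at a single point, and then average.

Apply Lemma 2 with a small $\omega$ that depends only on the loss. Let $N=\lceil e^{C'K}\rceil$ for a large constant $C'$, and let $\tau=N^{-(1+\alpha)/\alpha}$. Choose a net of at most $e^{CK}$ points in $Q^\circ$ so fine that every $x\in Q^\circ$ has a net point $z$ with $|g(x)-g(z)|\le\tau/2$ for all shapes $g$. Let $\mathcal L_Q$ be the list of functions $(j/N)\Delta g$, where $0\le j\le N$ and $g$ belongs to the family of some net point. This list has at most $e^{CK}$ members.

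Say that the learner *fails* at $x$ if $|y_m-\eta(x)|>\Delta\tau/2$. Let $x\in Q^\circ$, and let $f$ vanish on $Q$, with $|f|\le1/4$. We claim that if the learner does not fail at $x$ for any $\eta\in f+\mathcal L_Q$, then

$$E_f\lambda(|y|)\ge c\lambda(\Delta).\tag{6}$$

We may assume $E_f\lambda(|y|)\le\lambda(\Delta)$. Put

$$F(u)=\frac{L(y,\Delta u)}{\lambda(\Delta)},\qquad W=\Big(1+\frac{\lambda(|y|)}{\lambda(\Delta)}\Big)^{1-1/r}.$$

By Hölder's inequality, $E_f[|X|W]\le2\|X\|$ for any random variable $X$. For $|u|\le2$, Definition 2 gives

$$|F'(u)|\le CW\,(1+|u-y/\Delta|^{\alpha-1}).$$

For $|y|\le4\Delta$ this follows from $\lambda(s\Delta)\le Cs^\alpha\lambda(\Delta)$, $s\le6$. For larger $|y|$ it follows from $\Delta/|y|\le(\lambda(\Delta)/\lambda(|y|))^{1/r}$. Integrating, we get $|F(u)-F(u')|\le CW|u-u'|^\alpha$ on $[-2,2]$. Likewise the increments $A_j=F((j+1)/N)-F(j/N)$ satisfy

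$$|A_j|\le CWN^{-\alpha},\qquad\sum_{j<N}|A_j|\le CW.\tag{7}$$

Let $g$ belong to the family of the net point chosen for $x$, and write $\ell_{g,j}$ for $\ell_{(j/N)\Delta g}$. Equation 2 and Cauchy's estimate give

$$\|\ell_{g,j}\|\le e^{CK},\qquad\|\ell_{g,j+1}-\ell_{g,j}\|\le e^{CK}/N.$$

Since the learner does not fail, the function $u\mapsto E_f[\ell_{g,j}F(u)]$ has a global minimizer within $\tau$ of $j/N$. Its value at $j/N$ is therefore within $e^{CK}\tau^\alpha$ of its minimum. Using this at $j$ and at $j+1$,

$$E_f[\ell_{g,j}A_j]\ge-e^{CK}\tau^\alpha,\qquad E_f[\ell_{g,j+1}A_j]\le e^{CK}\tau^\alpha.$$

By Equation 7, the two left sides differ by at most $e^{CK}N^{-1-\alpha}$. Hence $|E_f[\ell_{g,j}A_j]|\le e^{CK}N^{-1-\alpha}$, with $C$ independent of $C'$. Now write

$$F(1)-F(0)=\sum_j\sum_gw_g\ell_{g,j}A_j+\sum_j\Big(1-\sum_gw_g\ell_{g,j}\Big)A_j.$$

Lemma 2 and Equation 7 give

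$$|E_fF(1)-E_fF(0)|\le e^{CK}N^{-\alpha}+C\omega,$$

where the constant multiplying $\omega$ depends only on the loss. On the other hand $F(0)+F(1)\ge c$, because $y$ is at least $\Delta/2$ away from either $0$ or $\Delta$. Taking $\omega$ small and then $C'$ large yields $E_fF(0)\ge c/4$, which proves Equation 6.

Next choose $\eta$ at random, independently on each cube. On $Q$ it is zero with probability $1/2$, and otherwise it is a uniformly chosen member of $\mathcal L_Q$. A failure at $x$ entails $B(x)\ge e^{-CK}\lambda(\Delta)$. So the probability, over the other cubes, that some member of $\mathcal L_Q$ causes a failure at $x$ is at most

$$2|\mathcal L_Q|\,P(\text{failure at }x)\le e^{CK}E[B(x)]/\lambda(\Delta).$$

Suppose that $\sup\bar B\le e^{-C_2K}\lambda(\varepsilon)$, with $C_2$ large, and recall that $\lambda(\varepsilon)\le C\lambda(\Delta)$. The displayed probability then averages to at most $1/2$ over $x\in T$. Independently, $\eta$ vanishes on $Q$ with probability at least $1/2$. Equations 1 and 6 give $E[\bar B+\bar V]\ge c\lambda(\Delta)$. For large $C_2$ it follows that $\sup\bar V\ge c\lambda(\Delta)/2$.

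Since $\lambda(\delta)\le(\delta/\varepsilon)^\alpha\lambda(\varepsilon)$, we may use the largest $H$ for which $K\le(\alpha/C_2)\log(\varepsilon/\delta)$. If $\delta\le c\varepsilon$, this choice has $K\ge1$, and $\Delta\asymp\Phi(\delta)$ by Equation 4.

For $c\varepsilon<\delta\le\varepsilon$ it suffices to show that $V^*(\varepsilon)\ge c\lambda(\varepsilon)$. By Lemma 1, either $\sup\bar V>\lambda(\varepsilon)$, or on some problem $|y-y_m|\ge c\varepsilon$ with probability at least $c$. Both alternatives give the bound. □

Letting $\delta\to0$ shows that a learner which is unbiased on all problems has worst-case variance bounded away from zero, however many examples it sees. The theorem also shows that a learner with error of the optimal order cannot have worst-case bias of a smaller order.

## 3 The Trade-off for Concave Losses

The bound in Theorem 1 grows very slowly as $\delta$ decreases. We now show that it cannot be improved. We start with standard properties of local polynomial fitting, in a form that remains valid when most cubes are empty.

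**Lemma 3** *There is a constant $k_0$ with the following property. For each $h$ that is the reciprocal of an integer, and each $x$, there are a statistic $Z_h$ and an event $\mathcal A$, both determined by the training set, such that:*

*(a) $P_D(\mathcal A)\ge c\min\{1,nh^d\}^{k_0}$ and $P_D(\mathcal A^c)\le Ce^{-cnh^d}$. Off $\mathcal A$, $Z_h=0$.*

*(b) $|E_D[Z_h\mid\mathcal A]-\eta(x)|\le Ch^\beta$ and $E_D[(Z_h-\eta(x))^2\mid\mathcal A]\le C(h^{2\beta}+1/(nh^d))$.*

*(c) $P_D(|Z_h-\eta_h(x)|\ge u)\le Ce^{-cnh^du^2}$ for all $u\ge0$. Here $\eta_h$ is nonrandom and within $Ch^\beta$ of $\eta$. On each grid cube of side $h$ it is a polynomial with gradient at most $C/h$.*

*Proof.* Rescale the cube containing $x$ to the unit cube, and let $v$ be the vector of monomials of degree less than $\beta$. The rescaled conditional density is at least $1/4$. Hence $\Gamma=E[vv^\top]$, taken conditionally on the cube, has least eigenvalue at least some constant $2c_0$.

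Let $k=\max\{k_0,\lfloor nh^d/4\rfloor\}$. Let $\mathcal A$ be the event that the cube contains at least $k$ examples, and that the empirical version of $\Gamma$ on the first $k$ has least eigenvalue at least $c_0$. On $\mathcal A$, let $Z_h$ be the value at $x$ of the least-squares polynomial fitted to these $k$ examples.

Given that they exist, these examples are independent draws from the conditional distribution. By Hoeffding's inequality, the empirical versions of $\Gamma$ and $E[tv]$ are within $u$ of their means except with probability $Ce^{-cku^2}$. Choose $k_0$ so that this is at most $1/2$ for $u=c_0$. If $nh^d\ge4k_0$, the cube has fewer than $k$ examples with probability at most $e^{-nh^d/16}$. Otherwise, splitting the sample into $k_0$ blocks shows that it has at least $k_0$ examples with probability at least $(cnh^d)^{k_0}$. This proves (a).

On $\mathcal A$, $Z_h$ is a weighted sum of the $k$ labels. The weights are at most $C/k$ in absolute value and reproduce polynomials of degree less than $\beta$. Conditioning on the example locations and using Taylor's theorem gives (b).

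Finally put $\eta_h(x)=v(x)^\top\Gamma^{-1}E[tv]$. This has bounded coefficients and also reproduces polynomials, which gives its stated properties. On $\mathcal A$, $|Z_h-\eta_h(x)|$ is at most a constant times the deviation of the empirical moments. Since $Z_h$ and $\eta_h$ are bounded, (c) follows. □

The next lemma says that, under a concave loss, a learner can give its expected loss any gently sloping convex profile on an interval of its choice.

**Lemma 4** *Let $\lambda$ be a concave scale function, $I$ a compact interval, and $M\ge|I|$. Let $G$ be convex, with Lipschitz constant less than $\alpha\lambda(M)/M$. There is a probability measure $\nu$ on $I$ such that, for*

$$U(m)=\int\lambda(|y-m|)\,d\nu(y),$$

*the function $U-G$ equals a constant $u_0$ on $I$, and is at least $u_0$ at every $m$ lying within $M$ of all points of $I$.*

*Proof.* By weak compactness, some probability measure $\nu$ on $I$ maximizes

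$$\iint\lambda(|y-y'|)\,d\nu(y)\,d\nu(y')-2\int G\,d\nu.$$

Differentiating in the direction of a point mass shows that $U-G\le u_0:=\int(U-G)\,d\nu$ on $I$. By continuity, equality holds on the support of $\nu$.

The slope of $\lambda$ on $[0,M]$ is at least $\alpha\lambda(M)/M$. So $U-G$ strictly increases as $m$ moves outward from the convex hull of the support, as long as $m$ stays in the stated range. This forces both endpoints of $I$ into the support, and proves the claim outside $I$. On any gap in the support, $U-G$ is concave and equals $u_0$ at both ends. It is therefore at least $u_0$ there, and hence equal to $u_0$. □

**Theorem 2** *Let $L(y,y')=\lambda(|y-y'|)$, where $\lambda$ is a concave scale function. Then*

$$V^*(\delta)\asymp\begin{cases}\lambda(\Phi(\delta)),&0<\delta\le\varepsilon,\\ \lambda(\delta)\,(\varepsilon/\delta)^{\gamma/2},&\varepsilon\le\delta\le\delta_0.\end{cases}$$

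*Proof.* The first lower bound is Theorem 1. The second is immediate if $\sup\bar V>\lambda(\delta)$. Otherwise it follows from Lemma 1, because concavity gives $\lambda(u)\ge\lambda(\delta)\min\{u,\delta\}/\delta$.

For the upper bounds it suffices to achieve bias $C\lambda(\delta)$, since multiplying $\delta$ by a constant changes the right side by a bounded factor. As $L$ is a metric, the definition of $y_m$ gives

$$V(x)\le E_D\lambda(|y-\eta(x)|),\qquad B(x)\le2E_D\lambda(|y-\eta(x)|).\tag{8}$$

Suppose first that $\delta\le\varepsilon$, and write $\eta$ for $\eta(x)$. Put $\rho=\delta/\varepsilon$, $K=C_3\log(e/\rho)$ and $\Delta=\min\{1,\varepsilon K^{1/\gamma}\}$. The constant $C_3\ge1$ will be chosen last, and the other constants do not depend on it.

If $\Delta=1$, let $I=[-1,1]$. Otherwise take $H\asymp\Delta^{1/\beta}$, and let $I$ be centered at $Z_H$, with radius a large constant times $\Delta$. By Lemma 3(c),

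$$P_D(\eta\notin I)\le Ce^{-cK}.$$

Our prediction will always lie in $I$. Thus $E_D|y-\eta|\le C\Delta$, and Equation 8 with Jensen's inequality gives

$$V(x)\le C\lambda(\Delta),\qquad|y_m-\eta|\le C_4\Delta.$$

It remains to place the main prediction within $\delta$ of $\eta$. Take $h\asymp\delta^{1/\beta}$ small enough that the conditional bias in Lemma 3(b) is at most $\delta/8$, and let $\mathcal A$ be the event belonging to $Z_h$. For $|m-\eta|\le\delta$ we have $E_D[(m-Z_h)^2\mid\mathcal A]\le C_5\sigma^2$. Set

$$S=8C_5\sigma^2/\delta,\qquad M=|I|+C_4\Delta,\qquad\zeta=\frac{\alpha\lambda(M)}{2M}.$$

Let $G$ be the convex function with $G(0)=0$ and

$$G'(m)=\zeta\,\mathbf 1_{\mathcal A}\,\operatorname{clip}\big((m-Z_h)/S\big),$$

where clip truncates to $[-1,1]$. *The learner draws $y$ from the measure that Lemma 4 assigns to $I$ and $G$.* The measurable maximum theorem allows this measure to be chosen measurably in the data.

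Let $\pi=P_D(\mathcal A)$. Since $|\operatorname{clip}(v)-v|\le v^2$,

$$\Big|E_DG'(m)-\frac{\zeta\pi}{S}(m-\eta)\Big|\le\frac{\zeta\pi}{S}\cdot\frac\delta4\qquad(|m-\eta|\le\delta).$$

Integrating, and using the convexity of $E_DG$, we obtain for all $|m-\eta|\ge\delta$

$$E_D[G(m)-G(\eta)]\ge\frac{\zeta\pi\delta^2}{4S}\ge c\lambda(\Delta)\,\frac{\rho^{1+\gamma+\gamma k_0}}{K}.$$

The last step uses $\zeta\ge c\lambda(\Delta)/\Delta$, $\delta/\Delta\ge\rho/K$, $\delta^2/\sigma^2=\rho^\gamma$ and $nh^d\ge c\rho^\gamma$.

Now let $\delta\le|m-\eta|\le C_4\Delta$. If $\eta\in I$, Lemma 4 gives $U(m)-U(\eta)\ge G(m)-G(\eta)$. In any case, both differences are at most $C\lambda(\Delta)$ in absolute value. Therefore

$$E_DL(y,m)-E_DL(y,\eta)\ge\lambda(\Delta)\Big(c\,\frac{\rho^{1+\gamma+\gamma k_0}}{K}-Ce^{-cK}\Big).$$

For large enough $C_3$ this is positive for every $\rho\le1$. So no such $m$ is a main prediction, and $|y_m-\eta|<\delta$. Since $\Delta\asymp\Phi(\delta)$, the first upper bound follows.

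Suppose next that $\delta\ge\varepsilon$, and take $h\asymp\delta^{1/\beta}$. Let $s(x)$ be the fractional part of $N$ times the first coordinate of $x$, where $N$ is a large multiple of $1/h$. Predict

$$y=\delta\lfloor Z_h/\delta+s(x)\rfloor.$$

Equation 8 gives $B(x)\le C\lambda(\delta)$. Let $g=\eta_h/\delta+s$. Comparing $y$ with the nonrandom value $\delta\lfloor g(x)\rfloor$, and using subadditivity of $\lambda$,

$$V(x)\le\lambda(\delta)\sum_{j\in\mathbb Z}P_D\big(|Z_h-\eta_h(x)|\ge\delta|j-g(x)|\big)\le C\lambda(\delta)\sum_{j\in\mathbb Z}e^{-c\delta^2(j-g(x))^2/\sigma^2}.$$

Consider a segment of length $1/N$, parallel to the first axis, on which $s$ is continuous. If $N\ge C/(h\delta)$, the slope of $g$ along it lies between $N/2$ and $3N/2$. The average of the last sum over the segment is then at most $4\int_{\mathbb R} e^{-c\delta^2u^2/\sigma^2}du\le C\sigma/\delta$. As the density of $x$ is bounded, $\bar V\le C\lambda(\delta)\sigma/\delta$. □

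The learner for small $\delta$ has a simple interpretation. A reliable but biased smoother confines the prediction to a short interval. Within that interval, the learner randomizes so that all points are almost equally good candidates for the main prediction. A faint signal from a noisy but nearly unbiased smoother then decides among them. Under absolute loss, this amounts to predicting one of the two endpoints, or occasionally a point between them.

The same learner can be used for classification. If $t=\pm1$, take its absolute-loss version and predict the sign of $y$. Every median of $y$ is within $\delta$ of $\eta(x)$. The classifier is therefore order-correct in the sense of Breiman (1996) wherever $|\eta(x)|\ge\delta$, and its zero-one bias vanishes there. By Lemma 3(c), its zero-one variance is at most $C\exp(-c\,\eta(x)^2/\Phi(\delta)^2)$.

## 4 The Trade-off for Convex Powers

Under a strictly convex loss, no distribution of predictions makes all points of an interval equally good. For powers, this obstruction restores a polynomial trade-off.

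**Theorem 3** *Let $L(y,y')=|y-y'|^p$ and $\lambda(u)=u^p$ with $p>1$, and let $(\log^2n/n)^{\beta/d}\le\delta\le\delta_0$. If $p\le2$ or $\delta\ge\varepsilon$, then $V^*(\delta)\asymp\sigma^p$. If $p>2$ and $\delta<\varepsilon$, then*

$$V^*(\delta)\ge c\,\varepsilon^p(\sigma/\varepsilon)^{p/(p-1)}.$$

*Proof.* Let $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$. The main prediction is the unique solution of $E_D\psi(m-y)=0$.

We begin with the lower bounds. For $\delta\ge\varepsilon$ they follow from Lemma 1 and Jensen's inequality. By monotonicity they extend to $\delta\ge c\varepsilon$, so we may assume that $\delta/\varepsilon$ is below a small constant.

Use two grids, with parameters $(H_0,\Delta_0,K_0)$ and $(H,\Delta,K)$ as in Equation 4. For the first, $K_0$ is of the order of a small constant, so $\Delta_0\asymp\varepsilon$. For the second, $\Delta\asymp\delta$ is a large multiple of $\delta$. We may assume $H\le H_0/8$ and $\Delta\le\Delta_0/10$.

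Let $\eta$ be the sum of two independent random functions as in Lemma 1, one for each grid. Take $x$ uniform among the points lying in a middle cube of both grids. These points have volume at least $8^{-d}$. Then $\eta(x)=a_0+a$, where $a_0$ and $a$ are the amplitudes of the two cubes containing $x$. Fix $x$ and all the other amplitudes.

By Equation 3, changing $(a_0,a)$ changes the probability of any event by at most $1/4$. If $P_D(|y-y_m|\le\Delta_0/10)\ge3/4$ for two values of $(a_0,a)$, the two intervals involved must therefore intersect. So all main predictions with this property lie in one closed interval $J$ of length $\Delta_0/5$. For $p>2$ it follows that

$$E_D|y-y_m|^{p-2}\ge c\varepsilon^{p-2}\qquad\text{whenever }y_m\notin J.\tag{9}$$

Fix $a_0$ as well, and write $m(a)=y_m$ and $v(a)=V(x)^{1/p}$, which we may assume finite. The likelihood ratio between $a$ and $a'$ tends uniformly to 1 as $a'\to a$, so $v$ is continuous. For $a'$ near $a$, the equations defining $m(a)$ and $m(a')$, Hölder's inequality and Equation 3 give

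$$(p-1)\Big|\int_{m(a)}^{m(a')}E_a|y-u|^{p-2}du\Big|=\big|(E_a-E_{a'})\psi(m(a')-y)\big|\le\frac{C|a-a'|}{\sigma}\,v(a')^{p-1}.$$

In particular, $m$ is continuous. For $p\le2$, Jensen's inequality bounds the integrand below by $(v(a)+|u-m(a)|)^{p-2}$. For $p>2$ we use Equation 9. Thus

$$\limsup_{a'\to a}\frac{|m(a')-m(a)|}{|a'-a|}\le\begin{cases}Cv(a)/\sigma,&p\le2,\\ Cv(a)^{p-1}\varepsilon^{2-p}/\sigma,&p>2,\ m(a)\notin J.\end{cases}\tag{10}$$

The bias constraint makes $P(|y_m-\eta(x)|>\Delta)\le1/12$. As in Lemma 1, with probability at least $1/2$ the function $m$ crosses the whole of $[a_0-\Delta,a_0+\Delta]$ as $a$ runs over $[-3\Delta,3\Delta]$. With probability at least $3/4$, the crossed interval misses $J$. When both events occur, integrate Equation 10 over the crossing. This gives $Ev\ge c\sigma$ for $p\le2$, and $Ev^{p-1}\ge c\sigma\varepsilon^{p-2}$ for $p>2$. Jensen's inequality yields both lower bounds.

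For the upper bounds it again suffices to achieve bias $C\delta^p$. Let $Z=Z_h$, with $h\asymp\delta^{1/\beta}$. Since $nh^d\ge c\log^2n$, Lemma 3 gives $|E_DZ-\eta(x)|\le C_6\delta$. If $p=2$ or $\delta\ge\varepsilon$, the prediction $y=Z$ has the required bias and variance, by the same lemma.

There remains the case $1<p<2$, $\delta<\varepsilon$. We use the classical formula for the Riesz equilibrium measure of an interval (Pólya & Szegő, 1931; Landkof, 1972):

$$\int_{-1}^1|u-v|^{-s}(1-v^2)^{(s-1)/2}dv=\frac{\pi}{\cos(\pi s/2)}\qquad(|u|\le1,\ 0<s<1).$$

Let $\xi$ be independent of the data, with density proportional to $(1-v^2)^{(1-p)/2}$ on $(-1,1)$. Taking $s=2-p$ and using symmetry, we get $E\psi(u-\xi)=\kappa u$ for $|u|\le1$, with a constant $\kappa>0$.

Let $Y=Z_H$ with $H\asymp\varepsilon^{1/\beta}$, and let $S=C_7\sigma$ with $C_7$ large. Define $s_1$, $s_2$ and $w$ by

$$s_1=S\max\{1,4|Z-Y|/S\}^{1/(p-1)},\qquad s_1^{p-2}+s_2^{p-2}=2S^{p-2},\qquad w=2(S/s_1)^{p-2}(Z-Y).$$

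Then $cS\le s_2\le S\le s_1$ and $|w|\le s_1/2$. Predict $Y+w+s_1\xi$ or $Y+s_2\xi$, each with probability $1/2$. Whenever $|m-Y|\le cS$,

$$E[\psi(m-y)\mid\text{training set}]=\frac\kappa2\big[s_1^{p-2}(m-Y-w)+s_2^{p-2}(m-Y)\big]=\kappa S^{p-2}(m-Z).$$

By Lemma 3(c), each fixed moment of $|Z-\eta(x)|/S$ and of $|y-\eta(x)|/S$ is bounded independently of $C_7$. In particular $V(x)\le CS^p$. For $m=\eta(x)\pm(C_6+1)\delta$, the condition $|m-Y|\le cS$ fails with probability at most $Ce^{-cS^2/\varepsilon^2}$. By the Cauchy-Schwarz inequality,

$$\big|E_D\psi(m-y)-\kappa S^{p-2}(m-E_DZ)\big|\le CS^{p-1}e^{-cS^2/\varepsilon^2}.$$

Since $S/\varepsilon=C_7(\varepsilon/\delta)^{d/(2\beta)}$, the right side is less than $\kappa S^{p-2}\delta$ when $C_7$ is large. So $E_D\psi(m-y)$ has opposite signs at these two values of $m$, and $y_m$ lies between them. □

Theorems 2 and 3 can be read as statements about ensembles. The main prediction is the center of an unlimited ensemble trained on independent samples, so bias is the error that this ensemble cannot remove. Suppose we want that error to be smaller than $\varepsilon$ by a power of $n$. If the members are combined by their mean, each must be less accurate than $\varepsilon$ by a power of $n$ in the worst case. If they are combined by their median, a factor of order $(\log n)^{\beta/(2\beta+d)}$ is necessary and sufficient.

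## 5 Related Work

Our definitions of main prediction, bias and variance are those of Domingos (2000). Much subsequent work asks when such quantities yield a decomposition (James, 2003). Heskes (2025) shows that clean additive decompositions are confined to Bregman divergences, up to a change of variables. Theorem 1 shows that the trade-off holds far beyond that class.

The closest results are those of Low (1995) and Derumigny and Schmidt-Hieber (2023a, 2023b). The first two of these papers establish the polynomial trade-off for squared loss in Gaussian white noise. The case $p=2$ of Theorem 3 is that known law in our sampling model, and the path argument in its proof follows their approach. The third paper treats mean absolute deviation, with either mean or median centering. It proves that a pointwise bias of order $\varepsilon$ forces a deviation of order at least $\varepsilon$, and its authors note that this is much weaker than their result for squared loss. Theorem 2 shows that, for median centering in our model, the polynomial law is false, and it supplies the correct one. To our knowledge, the logarithmic frontier and the transition at $p=1$ are new.

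Several ingredients have precedents. Analyticity underlies impossibility results for exactly quantile-unbiased estimators (Hirano & Porter, 2012), and polynomial approximation is a standard source of statistical lower bounds (Lepski et al., 1999). Kuchibhotla et al. (2022) connect confidence intervals with approximate median unbiasedness. Andrews et al. (2024) obtain nearly median-unbiased estimators by restricting to a confidence interval. Those two papers measure median bias in probability, whereas Definition 1 measures the location of the median. Lemma 4 adapts the variational method for equilibrium measures in an external field (Saff & Totik, 1997). The rounding in Theorem 2 and the crossing argument in Lemma 1 are related to techniques from replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2025).

## 6 Future Work

For $p>2$ and $\delta<\varepsilon$ we have proved a polynomial lower bound, but no matching upper bound. Zero-one loss is not regular in the sense of Definition 2, and we have given only an upper bound for it. Our learners know $\beta$, and it would be useful to determine the frontier when they do not. Finally, the constructions were designed for their rates, and their constants may be large. Whether the same randomization improves practical ensembles is an experimental question.

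## 7 Conclusion

A single definition of bias and variance allows trade-offs to be compared across loss functions. For smooth targets, every regular loss has a trade-off that no learner can avoid. Concave losses have the mildest one possible, in which the variance grows only with the logarithm of the reduction in bias. Strictly convex powers have a polynomial one. The steep price of low bias under squared loss is therefore due in large part to the choice of loss.
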